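\documentclass[conference]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{assumption}{Assumption}

\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ul}{\underline{u}}
\newcommand{\avg}{\operatorname{avg}}

\begin{document}

\title{An $\ell^p$ Law for Agreement Cascade Thresholds\\ on Random Regular Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Attention feedback gives a group of communicating agents an implicit threshold: some distributed inputs trigger an opinion cascade and others are rejected. We ask which measure of input size a large sparse network compares with this threshold. We consider identical cooperative agents that start neutral on a connected $k$-regular graph, $k\ge3$, and that become attentive at a small opinion level $h$. The answer depends on their maximal attention. While it lies between the agreement bifurcation value and a second critical value, a large random regular network measures an $\ell^p$ norm, with an explicit exponent that increases from $1$ to $2$. For independent, identically distributed inputs in $[0,1]$, the threshold lies at a normalized $\ell^p$ norm of order $h$. For arbitrary inputs in $[0,1]$ the same holds up to a power of $\log(1/h)$, and some logarithmic loss is unavoidable. Above the second critical value, on every connected $k$-regular graph, an input of order $h$ to a single agent triggers a cascade through the whole network.
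\end{abstract}

\section{Introduction}

A robot swarm or sensor network that must decide whether to act can receive its evidence in very different forms. A few agents may detect a strong signal, or many agents may detect a faint one. A designer needs to know how the group trades one form against the other, and whether the exchange rate can be tuned. A group that responds to its average input can miss a localized event, while a group that responds to its largest input can be set off by one faulty sensor.

We study this question in the nonlinear opinion dynamics with attention feedback of \cite{BFL}. Opinion cascades in this model were related to node centrality in \cite{FBPL}. Bizyaeva, Sorochkin, Franci and Leonard \cite{BSFL} described the cascade threshold as a saddle-node bifurcation whose parameter is the projection of the input onto the centrality eigenvector, and concluded that inputs aligned with this vector trigger cascades most easily. Their analysis is local, and it treats a fixed graph with resting attention close to its critical value. For large networks, the bifurcation at constant attention and its unfolding have been analyzed over graphons \cite{XBSJ}, where the input again enters through its centrality projection. Closed-form thresholds for individual agents are obtained in \cite{BSKHL} for a variant of the model. To our knowledge, it has not been asked which function of the input sets the cascade threshold when the degree stays bounded and the network grows.

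On a regular graph all agents are equally central, so the centrality projection sees only the total input. We show that the threshold measures something else, which is selected by the maximal attention $\bar u$. Throughout, the agents cooperate and start neutral, the degree is $k=q+1\ge3$, the resting attention is fixed below its critical value, and the opinion level $h$ at which attention switches on is small. Let $\lambda<k$ be the adjacency eigenvalue that would be critical at attention $\bar u$. If $\lambda<2\sqrt q$, then on every connected $k$-regular graph the threshold for nonnegative inputs $b_i$ is $\max_ib_i\asymp h$ (Theorem~\ref{thm:one}). If
\begin{equation}\label{eq:p}
\lambda=q^{1/p}+q^{1-1/p},\qquad 1<p<2,
\end{equation}
then on a random regular graph with a large number $N$ of agents the threshold for inputs in $[0,1]$ is
\begin{equation}\label{eq:law}
\Big(\frac1N\sum_{i=1}^Nb_i^p\Big)^{1/p}\asymp h .
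\end{equation}
This holds up to constant factors for independent, identically distributed (i.i.d.) inputs, and up to logarithmic factors for all inputs (Theorem~\ref{thm:law}). The triggering half needs only a spectral gap and holds wherever the inputs are placed. It comes from an isoperimetric inequality for the set of agents that a cascade fails to reach (Theorem~\ref{thm:stall}).

Several ingredients have precedents. The number $2\sqrt q$ is the spectral radius of the $k$-regular tree and the Alon--Boppana bound \cite{Nilli}. It separates spreading from local extinction for the Fisher--KPP equation on trees, as shown by Hoffman and Holzer \cite{HH}, who also consider fronts with $\ell^p$-critical decay. The contact process on trees likewise has two critical values \cite{Pemantle}. The right side of \eqref{eq:p} is the classical $\ell^p$ spectral radius of the tree \cite{FTN,Kamber}. Bistable fronts on trees are studied in \cite{KKM,HJSS}. For discrete threshold rules, cohesive sets block contagion \cite{Morris}, and seed sets on random regular graphs and expanders are studied in \cite{BP,CFKR}. The new results here are the threshold law \eqref{eq:law} and the nonlinear estimates, uniform in network size, that prove it.

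Section~\ref{sec:model} gives the model, and Section~\ref{sec:harnack} develops the Harnack inequalities that we use. We treat high maximal attention in Section~\ref{sec:high} and moderate maximal attention in Sections~\ref{sec:trigger} and~\ref{sec:reject}.

\section{Opinion and Attention Dynamics}\label{sec:model}

Let $G$ be a connected, undirected, simple, $k$-regular graph on $V=\{1,\dots,N\}$, with $k\ge3$ and $q=k-1$. Let $A$ be its adjacency matrix and $\lambda_2$ the second largest eigenvalue of $A$. We write $j\sim i$ for neighbors. Agent $i$ has an opinion $x_i$, an attention $u_i$ and a constant input $b_i$. Following \cite{BSFL},
\begin{align}
\dot x_i&=-dx_i+u_i\tanh\big(\alpha x_i+\gamma(A\bx)_i\big)+b_i,\label{eq:x}\\
\tau_u\dot u_i&=-u_i+S_u\Big(x_i^2+\sum_{j\sim i}x_j^2\Big),\label{eq:u}
\end{align}
where $d,\gamma,\tau_u>0$, $\alpha\ge0$, and
\[
S_u(y)=\ul+(\bar u-\ul)\frac{y^n}{h^{2n}+y^n},\qquad n\ge1 .
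\]
The parameter $y_{th}$ of \cite{BSFL} is $h^2$, and we take $0<h<1$. Define
\begin{gather*}
u_a=\frac d{\alpha+\gamma k},\qquad u_*=\frac d{\alpha+2\gamma\sqrt q}>u_a,\\
\Lambda(u)=\frac{d/u-\alpha}\gamma,\qquad\lambda=\Lambda(\bar u).
\end{gather*}
With constant attention and no input, the neutral state loses stability at $u_a$, along the centrality vector $\mathbf v_{max}=\one/\sqrt N$ \cite{BMFL}.

\begin{assumption}
The attention bounds satisfy $0<\ul<u_a<\bar u$. The initial state satisfies $\bx(0)=\mathbf 0$ and $0\le u_i(0)\le\ul$.
\end{assumption}

Thus $\lambda<k$, and $\bar u>u_*$ is equivalent to $\lambda<2\sqrt q$. When $\bar u<u_*$, equation \eqref{eq:p} defines a unique $p$, which increases from $1$ to $2$ as $\bar u$ goes from $u_a$ to $u_*$. In that case we set $\theta=q^{-1/p}$, so that
\begin{equation}\label{eq:theta}
\lambda=\theta^{-1}+q\theta,\qquad q\theta^p=1 .
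\end{equation}

A \emph{constant} is a positive number that depends only on $k,d,\alpha,\gamma,n,\ul,\bar u$. In particular it is independent of $G$, $N$, $h$, $\tau_u$ and $\bb$. ``Small $h$'' means that $h$ is below a constant. We fix a constant $c_0\le1$ such that
\begin{equation}\label{eq:u0}
u_0:=S_u\big((k+1)c_0^2h^2\big)<u_a ,
\end{equation}
noting that $u_0$ does not depend on $h$. We distinguish two outcomes.
\begin{itemize}
\item The input \emph{triggers a cascade} if $\lim_{t\to\infty}x_i(t)>\vartheta$ for every agent $i$. Here $\vartheta<1$ is a constant, chosen in the proof of Theorem~\ref{thm:one} if $\bar u>u_*$ and of Lemma~\ref{lem:super} if $\bar u<u_*$.
\item The input is \emph{rejected} if at least nine tenths of the agents satisfy $|x_i(t)|\le h$ for all $t\ge0$.
\end{itemize}
For small $h$ these outcomes exclude each other.

Saturation limits the effect of a very large input, so we use the clipped inputs $\hat b_i=\min\{|b_i|,1\}$. We write $\avg(f_i)=N^{-1}\sum_if_i$ and use the \emph{normalized} norms $\|\mathbf f\|_r=\avg(|f_i|^r)^{1/r}$. Inequalities between vectors or matrices are entrywise.

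\section{Harnack Inequalities}\label{sec:harnack}

In this section $\bb\ge\mathbf 0$. We bound how quickly the final opinions can decay from an agent to its neighbor. The first step removes the attention variables.

\begin{lemma}[Final State]\label{lem:final}
The solution of \eqref{eq:x}, \eqref{eq:u} converges to an equilibrium with $\bx^*\ge\mathbf 0$. Let $z_i=\min\{x_i^*,1\}$ and $E(s)=h+s^3$. There are constants $c_1,C_1$ such that, for every $i$,
\begin{equation}\label{eq:basic}
(A\bz)_i+c_1\hat b_i\le\lambda z_i+C_1E(z_i).
\end{equation}
\end{lemma}
\begin{proof}
The nonnegative orthant is forward invariant, and on it the Jacobian has nonnegative off-diagonal entries. The velocity $(\dot\bx,\dot{\mathbf u})$ solves the variational equation and is nonnegative at $t=0$, so it stays nonnegative. The solution is bounded and therefore converges to an equilibrium $(\bx^*,\mathbf u^*)$.

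Let $\delta=\min\{1,\ul/(2d)\}$ and suppose that $x_i^*\le\delta$. Then $T=(dx_i^*-b_i)/u_i^*$ equals $\tanh(\alpha x_i^*+\gamma(A\bx^*)_i)$ and lies in $[0,1/2]$, where $\operatorname{artanh}T\le T+T^3$. Since $u_i^*\ge S_u((x_i^*)^2)$,
\[
x_i^*\Big(\frac1{u_i^*}-\frac1{\bar u}\Big)\le\frac1{\ul}\,\frac{x_i^*h^{2n}}{h^{2n}+(x_i^*)^{2n}}\le\frac h{\ul}.
\]
Consequently
\[
\alpha x_i^*+\gamma(A\bx^*)_i\le\frac{dx_i^*-b_i}{\bar u}+\frac{dh}{\ul}+\Big(\frac{dx_i^*}{\ul}\Big)^3,
\]
which gives \eqref{eq:basic} with $c_1=1/(\gamma\bar u)$. If $x_i^*>\delta$, then \eqref{eq:basic} holds as soon as $C_1\delta^3\ge k+c_1+|\lambda|$.
\end{proof}

With $C_2=k+C_1$, a crude consequence of \eqref{eq:basic} is
\begin{equation}\label{eq:crude}
z_j+c_1\hat b_i\le C_2(z_i+h)\qquad(j\sim i).
\end{equation}
We sharpen it by iteration. Define
\[
\theta_0=0,\qquad\theta_{m+1}=\frac1{\max\{1,\lambda-q\theta_m\}} .
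\]
This sequence is nondecreasing and lies in $[0,1]$.

\begin{lemma}[Iterated Bound]\label{lem:iter}
For all $m\ge0$ and $j\sim i$,
\[
z_j\ge\theta_mz_i-C_1(q^m-1)E(z_i).
\]
\end{lemma}
\begin{proof}
The case $m=0$ is trivial. Assume the bound for $m$ and all pairs of neighbors. The bound for $m+1$ is trivial if $z_j\ge z_i$, so let $z_j<z_i$. Apply \eqref{eq:basic} at $j$, and apply the hypothesis to the $q$ neighbors of $j$ other than $i$. This gives
\[
z_i\le(\lambda-q\theta_m)z_j+C_1(q^{m+1}-q+1)E(z_j).
\]
Multiply by $\theta_{m+1}\le1$ and use $q\ge2$ and $E(z_j)\le E(z_i)$.
\end{proof}

When $\bar u<u_*$, set
\[
\sigma=\min\{1-p/2,\;p-1\},\qquad\omega(s)=(h/s)^\sigma+s^\sigma .
\]
The quantity $\omega(s)$ is small for $h\ll s\ll1$, the range in which an agent is fully attentive but not yet saturated. We have $E(s)\le s\,\omega(s)$ for $h\le s\le1$, and we read $s\,\omega(s)$ as $0$ at $s=0$.

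\begin{lemma}[Sharp Harnack Inequality]\label{lem:harnack}
Let $\bar u<u_*$ and $C_3=q+C_1$. For all $j\sim i$,
\[
z_j\ge\theta z_i-C_3z_i\,\omega(z_i).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:theta} and induction, $\theta_m\le\theta$ and
\[
\theta-\theta_{m+1}=q\theta\theta_{m+1}(\theta-\theta_m)\le q\theta^2(\theta-\theta_m).
\]
Hence $\theta-\theta_m\le q^{-m(2/p-1)}$. We may assume $z_i>0$. Put $\epsilon=E(z_i)/z_i$, so that $\epsilon^\sigma\le\omega(z_i)$. If $\epsilon>1$, the claimed lower bound is negative. Otherwise choose $m\ge0$ with $q^m\le\epsilon^{-p/2}<q^{m+1}$. Lemma~\ref{lem:iter} gives
\[
z_j/z_i\ge\theta-q\epsilon^{1-p/2}-C_1\epsilon^{1-p/2}\ge\theta-C_3\epsilon^\sigma.\qedhere
\]
\end{proof}

For positive $\lambda$-eigenfunctions on the tree, the inequality $z_j\ge\theta z_i$ is a classical consequence of the Poisson representation \cite{FTN}. Lemma~\ref{lem:harnack} keeps the constant $\theta$ in the presence of saturation and attention feedback.

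\section{High Attention: One Informed Agent Suffices}\label{sec:high}

When $\bar u>u_*$, the iteration of Lemma~\ref{lem:iter} leaves no room for opinions of intermediate size.

\begin{theorem}[$\ell^\infty$ Threshold]\label{thm:one}
Let $\bar u>u_*$. There are constants $c,C$ such that the following hold for small $h$ on every connected $k$-regular graph.\\
\textbf{A.} Every $\bb\ge\mathbf 0$ with $\max_ib_i\ge Ch$ triggers a cascade.\\
\textbf{B.} Every $\bb$ with $\max_i|b_i|\le ch$ is rejected.
\end{theorem}
\begin{proof}
If $\theta_m<1$ for all $m$, the limit $\theta_\infty>0$ satisfies $\lambda=\theta_\infty^{-1}+q\theta_\infty\ge2\sqrt q$, which is false. So $\theta_m=1$ for some constant $m$. Sum Lemma~\ref{lem:iter} over the neighbors of $i$ and compare with \eqref{eq:basic} to obtain
\[
z_i\le D(h+z_i^3),\qquad D=\frac{kC_1q^m}{k-\lambda}.
\]
Let $\vartheta=\min\{1/2,(2D)^{-1/2}\}$. If $z_i\le\vartheta$ then $z_i\le2Dh$, and \eqref{eq:crude} gives
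\[
z_j+c_1\hat b_i\le C_2(2D+1)h\le\vartheta\qquad(j\sim i)
\]
for small $h$. Since $G$ is connected, either every $z_i$ exceeds $\vartheta$, or $c_1\hat b_i\le C_2(2D+1)h$ for every $i$. This proves A.

For B, take $c<dc_0(1-u_0/u_a)$. The box $|x_i|\le c_0h$, $0\le u_i\le u_0$ $(i\in V)$ contains the initial state. It is forward invariant by \eqref{eq:u0}, and because $\pm\dot x_i\le-dc_0h(1-u_0/u_a)+|b_i|<0$ on the face $x_i=\pm c_0h$.
\end{proof}

In this regime an input aligned with $\mathbf v_{max}$ needs Euclidean length of order $h\sqrt N$ to trigger a cascade. An input to one agent is almost orthogonal to $\mathbf v_{max}$, yet it needs only length of order $h$.

\section{Moderate Attention: Where a Cascade Can Stall}\label{sec:trigger}

From now on $u_a<\bar u<u_*$. A heuristic explains the exponent. On a tree, opinions around an input of size $\beta$ decay by the factor $\theta$ per edge until they reach $h$, while the number of agents grows by the factor $q=\theta^{-p}$. The input therefore makes about $(\beta/h)^p$ agents attentive. To add up these counts on a graph with cycles and overlapping attentive regions, we show that a small correction of $z^p$ is superharmonic up to an error of order $h^p$.

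\begin{lemma}[Superharmonic Power]\label{lem:super}
There are constants $K,\vartheta,C$ such that, for small $h$, the function
\[
\Psi(s)=s^p+K\big(h^\sigma s^{p-\sigma}-s^{p+\sigma}\big)
\]
is increasing on $[0,2C_2\vartheta]$ and has the following property. If $\bb\ge\mathbf 0$ and $z_i\le\vartheta$, then
\begin{equation}\label{eq:super}
\sum_{j\sim i}\big(\Psi(z_j)-\Psi(z_i)\big)+z_i^{p+\sigma}+\frac{c_1}2\hat b_iz_i^{p-1}\le Ch^p .
\end{equation}
\end{lemma}
\begin{proof}
The function $\chi(r)=q\theta^r+\theta^{-r}$ is strictly convex, and $\chi(0)=\chi(p)=k$ by \eqref{eq:theta}. Hence
\[
\nu=\min\{k-\chi(p-\sigma),\ \chi(p+\sigma)-k\}>0,
\]
and for $s>0$,
\begin{equation}\label{eq:slack}
q\Psi(\theta s)+\Psi(s/\theta)\le k\Psi(s)-K\nu\,\omega(s)s^p .
\end{equation}
Put $C_4=C_1+qC_3$ and $K=(1+8C_4/\theta)/\nu$. Choose a constant $s_0<1$ such that $s^p-Ks^{p+\sigma}$ is convex, increasing and at least $s^p/2$ on $[0,s_0]$. Since $p-\sigma\ge1$, the same three properties hold for $\Psi$. Next choose constants $\vartheta\le s_0/(2C_2)$ and $M\ge1$ with
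\[
M^{-\sigma}+\vartheta^\sigma\le\min\{\theta/C_4,\ 1/K\},
\]
and let $h\le\vartheta$.

If $z_i<Mh$, then by \eqref{eq:crude} the input $\hat b_i$ and the values $z_j$, $j\sim i$, are $O(h)$. Every term in \eqref{eq:super} is then $O(h^p)$.

Otherwise $s:=z_i$ lies in $[Mh,\vartheta]$, and $\omega:=\omega(s)$ is at most $\min\{\theta/C_4,1/K\}$. Set
\[
a=(\theta-C_3\omega)s\ge0,\qquad T=s/\theta+C_4\omega s .
\]
Then $s\le T\le2s/\theta\le s_0$, because $1/\theta<C_2$. Lemma~\ref{lem:harnack} gives $z_j\ge a$ for all $j\sim i$. Together with \eqref{eq:basic} and \eqref{eq:theta}, this yields
\[
a\le(A\bz)_i-qa\le T-c_1\hat b_i .
\]
Among $k$ numbers that are at least $a$ and have a given sum, the sum of the values of a convex function is largest when $q$ of the numbers equal $a$. Therefore
\[
\sum_{j\sim i}\Psi(z_j)\le q\Psi(\theta s)+\Psi(T-c_1\hat b_i).
\]
By convexity and $\Psi(0)=0$,
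\[
\Psi(T-c_1\hat b_i)\le\Psi(T)-c_1\hat b_i\frac{\Psi(T)}T\le\Psi(T)-\frac{c_1}2\hat b_is^{p-1}.
\]
Finally $\Psi'(T)\le pT^{p-1}(1+K\omega)\le8s^{p-1}/\theta$, so
\[
\Psi(T)\le\Psi(s/\theta)+(8C_4/\theta)\,\omega s^p .
\]
Combining the last three displays with \eqref{eq:slack} and the choice of $K$,
\[
\sum_{j\sim i}\Psi(z_j)\le k\Psi(s)-\omega s^p-\frac{c_1}2\hat b_is^{p-1}.
\]
Since $\omega\ge s^\sigma$, the left side of \eqref{eq:super} is nonpositive.
\end{proof}

\begin{theorem}[Stalling Inequality]\label{thm:stall}
Let $u_a<\bar u<u_*$. There is a constant $C$ such that the following hold for small $h$, every connected $k$-regular graph and every $\bb\ge\mathbf 0$. Let $W=\{i:x_i^*\le\vartheta\}$, and let $\partial W$ be the set of edges that leave $W$.\\
\textbf{A.} We have
\[
|\partial W|+\sum_{i\in W}\big(\hat b_i^p+\hat b_iz_i^{p-1}\big)\le Ch^p|W| .
\]
\textbf{B.} If $\bb$ does not trigger a cascade, then
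\begin{equation}\label{eq:nocascade}
\frac{N-|W|}N+\|\hat\bb\|_p^p+\avg\big(\hat b_iz_i^{p-1}\big)\le\frac{Ch^p}{k-\lambda_2}.
\end{equation}
\end{theorem}
\begin{proof}
Sum \eqref{eq:super} over $i\in W$. The contributions of edges inside $W$ cancel. An edge from $i\in W$ to $j\notin W$ has $z_i\le\vartheta<z_j\le2C_2\vartheta$ by \eqref{eq:crude}, so its contribution is nonnegative. Hence
\[
\sum_{i\in W}\Big(z_i^{p+\sigma}+\frac{c_1}2\hat b_iz_i^{p-1}\Big)=O(h^p|W|).
\]
For such an edge, \eqref{eq:crude} also gives $z_i\ge\vartheta/(2C_2)$ when $h$ is small. Thus $|\partial W|=O(\sum_{i\in W}z_i^{p+\sigma})$. Treating the cases $z_i\ge h$ and $z_i<h$ in \eqref{eq:crude} separately shows that $\hat b_i^p=O(\hat b_iz_i^{p-1}+h^p)$. This proves A.

If there is no cascade then $W\ne\emptyset$. The Alon--Milman inequality \cite{AM} states that
\[
|\partial W|\ge(k-\lambda_2)\,|W|\,(N-|W|)/N .
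\]
With A, this bounds the first term of \eqref{eq:nocascade}. For the other two terms, use A on $W$, the bounds $\hat b_i,z_i\le1$ outside $W$, and $k-\lambda_2\le2k$.
\end{proof}

Part A says that a cascade can stop only at a bottleneck with $|\partial W|/|W|=O(h^p)$. By part B, on graphs with a fixed spectral gap either every agent becomes opinionated or only a fraction $O(h^p)$ does.

\section{Moderate Attention: Rejection and the $\ell^p$ Threshold}\label{sec:reject}

We now show that Theorem~\ref{thm:stall}B is sharp on the best expanders. Here inputs may have either sign, so we work with trajectories and not with equilibria.

Let $(A_m)_{ij}$ be the number of non-backtracking walks of length $m$ from $i$ to $j$. We use the standard identities \cite{LPS} $A_0=I$, $A_1=A$, $AA_1=A_2+kI$, and
\[
AA_m=A_{m+1}+qA_{m-1}\qquad(m\ge2).
\]
For $m\ge1$ the row and column sums of $A_m$ equal $kq^{m-1}$. This number also bounds the size of a ball of radius $m-1$.

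Given $\varepsilon>0$, the \emph{reach} $R_i$ of agent $i$ is the least integer $R\ge0$ with $\theta^R\hat b_i\le\varepsilon h$. By \eqref{eq:theta},
\begin{equation}\label{eq:reach}
q^{R_i-1}<\big(\hat b_i/(\varepsilon h)\big)^p\qquad\text{if }R_i\ge1 .
\end{equation}
Define the \emph{load} $\bl$ by
\[
\ell_j=\sum_{i:\,R_i\ge1}(A_{R_i})_{ji}.
\]
On a tree, $\ell_j$ counts the other agents whose reach ends at $j$.

\begin{lemma}[Rejection Criterion]\label{lem:reject}
Let $\mu=(\lambda+2\sqrt q)/2$. There is a constant $\varepsilon\le1/2$ such that $\bb$ is rejected whenever $\lambda_2\le\mu$, $\|\bl\|_1\le\varepsilon$ and $\|\bl\|_2\le1$.
\end{lemma}
\begin{proof}
\emph{Step 1: running maxima.} Let $L=\max\{1,1/\gamma,(\bar u+1)/d\}$ and define
\begin{gather*}
\bar x_i(t)=\max_{t'\le t}|x_i(t')|,\qquad X_i=\min\{\bar x_i,L\},\\
U_i=S_u\Big(\bar x_i^2+\sum_{j\sim i}\bar x_j^2\Big).
\end{gather*}
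Variation of constants in \eqref{eq:u} gives $0\le u_i(t')\le U_i(t)$ for $t'\le t$. In \eqref{eq:x} it then gives
\[
d\bar x_i\le U_i\tanh\big(\alpha\bar x_i+\gamma(A\bar\bx)_i\big)+|b_i| .
\]
We claim that $dX_i\le U_i(\alpha X_i+\gamma(A\mathbf X)_i)+dL\hat b_i$. This is trivial if $|b_i|\ge1$. If $|b_i|<1$, then $X_i=\bar x_i$ and $|b_i|\le dL\hat b_i$. In that case use $\tanh\le1\le\gamma L$ if some neighbor has $\bar x_j>L$, and use $\tanh s\le s$ otherwise. With $C_5=dL/(\gamma\ul)$ we obtain
\begin{equation}\label{eq:sub}
\Lambda(U_i)X_i\le(A\mathbf X)_i+C_5\hat b_i,\qquad\Lambda(U_i)\ge\lambda .
\end{equation}

\emph{Step 2: a barrier around the large inputs.} Let $\Gamma_R=\sum_{m<R}\theta^mA_m$, with $\Gamma_0=0$. Then
\begin{equation}\label{eq:green}
(\lambda I-A)\Gamma_R\ge(\theta^{-1}-\theta)I-\theta^{R-1}A_R .
\end{equation}
This is immediate for $R=0,1$. For $R\ge2$, the identities above and \eqref{eq:theta} show that the left side exceeds the right side by exactly $q\theta^RA_{R-1}$. Put $C_6=C_5/(\theta^{-1}-\theta)$ and $y_j=C_6\sum_i(\Gamma_{R_i})_{ji}\hat b_i\ge0$. By \eqref{eq:green} and the definition of $R_i$,
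\begin{equation}\label{eq:barrier}
(\lambda I-A)\by\ge C_5\hat\bb-(C_6/\theta)\,\varepsilon h\,(\one+\bl).
\end{equation}
The support of $\by$ lies in the union of the balls of radius $R_i-1$ around the agents with $R_i\ge1$. It therefore has at most $N\|\bl\|_1\le\varepsilon N$ vertices.

\emph{Step 3: the remainder.} Let $w_i=\max\{X_i-y_i,0\}$. Where $w_i>0$, \eqref{eq:sub} and \eqref{eq:barrier} give
\[
\Lambda(U_i)w_i\le(A\bw)_i+(C_6/\theta)\,\varepsilon h\,(1+\ell_i).
\]
Multiply by $w_i$, average, and use $\lambda_2\le\mu$. With $C_7=2C_6/\theta$,
\begin{multline}\label{eq:energy}
\avg\big(\Lambda(U_i)w_i^2\big)\le\mu\|\bw\|_2^2+(k-\mu)\|\bw\|_1^2\\
+C_7\varepsilon h\|\bw\|_2 .
\end{multline}
Let $\kappa=\frac12\min\{\lambda-\mu,\Lambda(u_0)-k\}>0$ and $\rho_i=\Lambda(U_i)-\mu-\kappa$. Then $\rho_i\ge\kappa$ for all $i$, and $\rho_i\ge k-\mu+\kappa$ outside the set $H=\{i:U_i>u_0\}$. Fix a constant $\eta\le1/10$ with
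\[
\frac1{k-\mu+\kappa}+\frac\eta\kappa\le\frac1{k-\mu}.
\]
If $|H|\le\eta N$, the Cauchy--Schwarz inequality gives
\[
\|\bw\|_1^2\le\avg(1/\rho_i)\avg(\rho_iw_i^2)\le\frac{\avg(\rho_iw_i^2)}{k-\mu}.
\]
Then \eqref{eq:energy} yields $\|\bw\|_2\le C_7\varepsilon h/\kappa$.

\emph{Step 4: continuity in time.} Let $Z=\{i:\bar x_i>c_0h\}$. By \eqref{eq:u0}, $|H|\le(k+1)|Z|$. Each $i\in Z$ has $y_i>0$ or $w_i>c_0h$, so
\[
|Z|/N\le\varepsilon+\|\bw\|_2^2/(c_0h)^2 .
\]
None of $C_7,\kappa,\eta$ depends on $\varepsilon$, so we can choose $\varepsilon$ with
\[
(k+1)\Big(\varepsilon+\Big(\frac{2C_7\varepsilon}{\kappa c_0}\Big)^2\Big)\le\eta .
\]
At any time at which $\|\bw\|_2\le2C_7\varepsilon h/\kappa$, we then have $|H|\le\eta N$, and hence $\|\bw\|_2\le C_7\varepsilon h/\kappa$. Since $\bw$ is continuous and $\bw(0)=\mathbf 0$, this bound holds for all $t$. The set $Z(t)$ increases with $t$ and never has more than $N/10$ elements, so $\bb$ is rejected.
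\end{proof}

We call a sequence of connected $k$-regular graphs with $N\to\infty$ \emph{asymptotically Ramanujan} if
\begin{itemize}
\item all eigenvalues other than $\pm k$ have modulus at most $2\sqrt q+o(1)$, and
\item for each fixed $R$, all but $o(N)$ of the balls of radius $R$ are trees.
\end{itemize}
Uniformly random $k$-regular graphs have these properties in probability, the first by Friedman's theorem \cite{Friedman} and the second because they have few short cycles \cite{Wormald}. The next theorem therefore holds for them with probability tending to one.

\begin{theorem}[$\ell^p$ Threshold]\label{thm:law}
Let $u_a<\bar u<u_*$ and define $p$ by \eqref{eq:p}. There are constants $c,C$ such that, for each fixed small $h$, the following hold for all sufficiently large $N$ along any asymptotically Ramanujan sequence.\\
\textbf{A. Triggering:} Every $\bb\ge\mathbf 0$ with $\|\hat\bb\|_p\ge Ch$ triggers a cascade.\\
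\textbf{B. Rejection:} Every $\bb$ with
\[
\avg\big(\hat b_i^p\log^4(2+\hat b_i/h)\big)\le(ch)^p
\]
is rejected.\\
\textbf{C. Random inputs:} Let the $b_i$ be i.i.d., with a law that does not depend on the graph. If $\mathbb E\,\hat b_1^p\le(ch)^p$, then $\bb$ is rejected with probability tending to one as $N\to\infty$. If $b_1\ge0$ and $\mathbb E\,\hat b_1^p\ge(2Ch)^p$, then $\bb$ triggers a cascade with probability tending to one.\\
\textbf{D. A logarithm is needed in B:} Some $\bb\in[0,1]^N$ with
\[
\|\bb\|_p\le Ch\,\big(\log(1/h)\big)^{-(1-1/p)}
\]
triggers a cascade.
\end{theorem}
\begin{proof}
For large $N$ we have $\lambda_2\le\mu$. The right side of \eqref{eq:nocascade} is then $O(h^p)$, which proves A. Take $\varepsilon$ from Lemma~\ref{lem:reject}. Since $\hat b_i\le1$, all reaches are at most a number $\bar R$ that depends on $h$ but not on $N$ or $\bb$.

\emph{Part B.} Let $P_R$ be the Chebyshev polynomials of the second kind, with $P_{-1}=0$. The recurrence for $A_R$ gives $A_R=Q_R(A)$ for $R\ge1$, where
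\[
Q_R(2\sqrt q\,\xi)=q^{R/2}\big(P_R(\xi)-q^{-1}P_{R-2}(\xi)\big).
\]
Since $|P_R|\le R+1$ on $[-1,1]$, we have $|Q_R|\le2Rq^{R/2}$ on $[-2\sqrt q,2\sqrt q]$. By continuity, for large $N$ and all $1\le R\le\bar R$, we have $|Q_R|\le3Rq^{R/2}$ at every eigenvalue other than $\pm k$. The eigenvalues $\pm k$, when present, are simple and have eigenvectors with entries $\pm1$, and $|Q_R(\pm k)|=kq^{R-1}$.

Let $V_R=\{i:R_i=R\}$ and $\phi_R=|V_R|/N$. The spectral decomposition of $\one_{V_R}$ gives
\[
\|A_R\one_{V_R}\|_2\le2kq^{R-1}\phi_R+3R(q^R\phi_R)^{1/2}.
\]
Put $\Sigma=\sum_{R\ge1}R^4q^R\phi_R$. Since $\bl=\sum_{R\ge1}A_R\one_{V_R}$, the Cauchy--Schwarz inequality and $\sum R^{-2}=\pi^2/6$ yield
\[
\|\bl\|_1\le2\Sigma,\qquad\|\bl\|_2\le4\Sigma+4\sqrt\Sigma .
\]
By \eqref{eq:reach}, $R_i=O(\log(2+\hat b_i/h))$, and $\Sigma=O(c^p)$ under the hypothesis of B. For small $c$, Lemma~\ref{lem:reject} applies.

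\emph{Part C.} The second statement follows from A and the law of large numbers. For the first, suppose that the ball of radius $\bar R$ around $j$ is a tree. Then $\ell_j$ is the number of agents $i\ne j$ with $R_i=\operatorname{dist}(i,j)$, which is a sum of independent Bernoulli variables. By \eqref{eq:reach}, for small $c$,
\[
\mathbb E\,\ell_j=\sum_{R\ge1}kq^{R-1}\,\mathbb P(R_1=R)\le k(c/\varepsilon)^p\le\varepsilon/2 .
\]
Also $\mathbb E\,\ell_j^2\le\mathbb E\,\ell_j+(\mathbb E\,\ell_j)^2\le1/2$. All loads are bounded independently of $N$, so the other $o(N)$ vertices contribute $o(1)$ to $\|\bl\|_1$ and $\|\bl\|_2^2$. Loads at distance more than $2\bar R$ are independent, so both averages have variance tending to zero. The hypotheses of Lemma~\ref{lem:reject} therefore hold with probability tending to one.

\emph{Part D.} Let $R$ be the largest integer with $\theta^R\ge h^{1/3}$. Then $R\asymp\log(1/h)$ and $q^{2R}\le h^{-2p/3}$. For a large constant $C'$, choose $J=\lceil C'Nh^{2p/3}R^{-p}\rceil$ centers at mutual distance at least $2R$ whose balls of radius $R$ are trees. Each center excludes at most $2h^{-2p/3}$ vertices, so a greedy choice succeeds for small $h$ and large $N$.

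Give the input $\beta_m=h^{1/3}\theta^m$ to each agent at distance $m<R$ from a center, and no input to the others. The sphere of radius $m$ around a center has between $q^m$ and $2q^m$ vertices, and $q^m\beta_m^p=h^{p/3}$. Hence
\[
\|\bb\|_p^p\le2Rh^{p/3}J/N\le4C'h^pR^{1-p},
\]
which is the required bound on the norm.

To show that $\bb$ triggers a cascade, let
\[
F(s)=s/\theta+qC_3s\,\omega(s)+C_1E(s),
\]
a strictly increasing function. For $j\sim i$, apply \eqref{eq:basic} at $i$ and Lemma~\ref{lem:harnack} to the other $q$ neighbors of $i$. This gives
\begin{equation}\label{eq:step}
z_j+c_1b_i\le F(z_i).
\end{equation}
Put $\zeta_m=\frac12c_1\theta(m+1)\beta_m$ and $\zeta_{-1}=0$, so that $\zeta_m/\theta=\zeta_{m-1}+\frac12c_1\beta_m$. For $0\le m<R$ we have $h^{2/3}\le\beta_m\le h^{1/3}$. For small $h$ it follows that $h\le\zeta_m\le1$ and $\omega(\zeta_m)\le h^{\sigma/4}$, and so
\[
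F(\zeta_m)\le\zeta_m/\theta+C_4h^{\sigma/4}\zeta_m\le\zeta_{m-1}+c_1\beta_m .
\]
By \eqref{eq:step} and induction on $m$, every agent at distance $m<R$ from a center has $z_i\ge\zeta_m$. Therefore
\[
\avg\big(b_iz_i^{p-1}\big)\ge\frac JN\sum_{m<R}q^m\beta_m\zeta_m^{p-1}\ge\frac{C'}p\Big(\frac{c_1\theta}2\Big)^{p-1}h^p .
\]
For large $C'$ this violates \eqref{eq:nocascade}, so a cascade occurs.
\end{proof}

\begin{corollary}[Quorum]\label{cor:quorum}
In the setting of Theorem~\ref{thm:law}, let each agent independently receive the input $\beta\in(0,1]$ with probability $\phi$, and no input otherwise. With probability tending to one, the input is rejected if $\phi\le(ch/\beta)^p$, and it triggers a cascade if $\phi\ge(2Ch/\beta)^p$.
\end{corollary}
\begin{proof}
Apply part C with $\mathbb E\,\hat b_1^p=\phi\beta^p$.
\end{proof}

For example, $k=9$ and $d=\alpha=\gamma=1$ give $u_a=0.1$ and $u_*\approx0.150$. The choice $\bar u=1/7$ gives $\lambda=6$ and $p=3/2$, so the quorum is of order $(h/\beta)^{3/2}$. In general, the mean input at the quorum is of order $h(h/\beta)^{p-1}$, while a uniform input needs mean of order $h$. The critical values of the centrality projection for two inputs on the same network can thus differ by a factor of order $h^{1-p}$, which is unbounded as $h\to0$. If the cost of an input is its Euclidean length, however, the alignment rule of \cite{BSFL} survives in this regime.

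\begin{corollary}[Alignment]\label{cor:align}
In the setting of Theorem~\ref{thm:law} there is a constant $c'$ such that every input with $\|\bb\|_2\le c'h$ is rejected. Hence the aligned input $Ch\one$ has the least Euclidean length, up to a constant factor, among inputs that trigger a cascade.
\end{corollary}
\begin{proof}
We have $s^p\log^4(2+s)=O(s^p+s^2)$ for $s\ge0$, and $\|\hat\bb\|_p\le\|\hat\bb\|_2$. Now apply parts B and A.
\end{proof}

Corollary~\ref{cor:align} and Theorem~\ref{thm:one} together locate the end of the alignment rule on large random regular graphs. Aligned inputs are optimal up to a constant below $u_*$, and they are too long by a factor of order $\sqrt N$ above it. The two design parameters of the attention dynamics also have separate roles: $h$ sets the scale of the threshold, and $\bar u$ sets the norm in which it is measured.

On a bipartite graph, changing the signs of the opinions and inputs on one side turns $\gamma$ into $-\gamma$ and leaves \eqref{eq:u} unchanged. After this change of signs, our results apply to disagreement cascades on bipartite graphs. We have not treated disagreement on other graphs, triggering by agreement inputs of mixed sign, or the borderline case $\bar u=u_*$. The best power of the logarithm in Theorem~\ref{thm:law}B lies between $p-1$ and $4$, and we do not know its value. It would also be useful to find the exponent for irregular sparse networks, where we expect it to depend on the Green function of the local limit tree.

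\end{document}
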